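# Undecidability in the Quadratic Recovery of Infinite-Length Signals Under Time-Invariant Linear Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Finitely many time-invariant linear inequalities with rational coefficients, together with an affine initial condition, can force an infinite-length multichannel signal to reproduce the run of any Turing machine. As a result, there is a fixed finite impulse response filter, with taps of both signs, for which no algorithm can decide whether finitely supported integer data lie within unit amplitude of the response to a nonnegative, causal, finite-energy signal. We also construct a multichannel minimum energy problem whose solution has an uncomputable sample, as well as a rank-one least-squares problem and an inconsistent problem whose solutions are not the strong limit of any computable sequence. Each of these problems is specified exactly by finitely many rational numbers.**

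## I. INTRODUCTION

In set theoretic signal recovery, prior knowledge and observations define a closed convex set $S$ in a Hilbert space, and a signal is selected by minimizing a quadratic function over $S$. Constraints are often imposed at every sample. A standard example is the deconvolution of a nonnegative signal in bounded noise [8], [19]. For causal signals and a unit noise bound, its feasibility set is

$$D(y)=\{x\in\ell^2(\mathbb N)\mid x\ge 0,\ \|h*x-y\|_\infty\le 1\}, \tag{1}$$

where $h$ is a finite impulse response and $y$ is the observed signal.

Combettes [7], [8] showed that countably many convex constraints can be handled by block-iterative surrogate cuts. His method converges strongly when $S\neq\emptyset$ and the objective is strongly convex. For inconsistent constraints, he gave a variant that needs exact projections [8, Section V]. Three questions remain. Can consistency be tested? Can one determine when a prescribed accuracy has been reached? Can strong convergence be secured for ill-posed or inconsistent problems when exact projections are not supplied?

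One might expect positive answers when the constraints are the time shifts of finitely many known linear inequalities. We show that, for signals of infinite length, all three answers are negative.

- For one fixed rational filter $h$, with taps of both signs, deciding whether $D(y)\ne\emptyset$ for finitely supported integer data is equivalent to the halting problem (Theorem 7). On consistent data, no method reaches a normalized square error of $1/4$ within a computable time bound (Corollary 8).
- A fixed multichannel minimum energy problem has a solution with an uncomputable sample (Theorem 10).
- For a fixed multichannel least-squares problem of rank one, some computable sequence converges weakly to a solution, but none converges strongly to one (Theorem 11). Strong convergence is also impossible for a fixed inconsistent problem (Corollary 12).

These statements apply to all algorithms, even those given the exact coefficients of the problem. They rest on Theorem 4, which simulates arbitrary machines by convex time-invariant constraints. That theorem also yields a linear system with polytopic state-input constraints whose maximal controlled invariant set has an undecidable membership problem (Corollary 5).

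Section II fixes the notation and Section III reviews earlier work. The simulation is developed in Section IV. It is applied to deconvolution in Section V and to quadratic and inconsistent problems in Section VI. Section VII concludes, and the Appendix contains the proofs.

## II. NOTATION AND MATHEMATICAL BACKGROUND

### A. Notation

Signals are indexed by $\mathbb N=\{0,1,\dots\}$ and vanish at negative times. Scalar products and the pairing of $\ell^1$ with $\ell^\infty$ are written $\langle\cdot\mid\cdot\rangle$, and $d_S$ is the distance to $S$. Inequalities, absolute values, and the rectifier $a^+=\max\{a,0\}$ act entrywise.

A polyhedron is *rational* if it is defined by finitely many affine inequalities with rational coefficients. A *polytope* is a bounded polyhedron. A *path* of $\Pi\subset\mathbb R^d\times\mathbb R^d$ is a sequence $(z(t))_{t\in\mathbb N}$ such that $(z(t),z(t+1))\in\Pi$ for every $t$.

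### B. Computability

An algorithm is a Turing machine. We use the following facts [17]. The halting set $K\subset\mathbb N$ can be listed by an algorithm but is undecidable. An oracle for $K$ decides whether any given program halts. There is an infinite set $K'\subset\mathbb N$ which can be listed without repetition using this oracle, but which cannot be decided using it.

A real number is *computable* if an algorithm approximates it to any requested accuracy. A sequence of signals $(x_n)_{n\ge0}$ is *computable* if each $x_n$ is finitely supported and rational, and an algorithm prints $x_n$ on input $n$. Allowing iterates that can only be approximated in norm to any requested accuracy would produce the same weak and strong limits.

### C. Constraint sets

**Definition 1** *A time-invariant polyhedron is a set*

$$S=\{x\in\ell^2(\mathbb N;\mathbb R^d)\mid x(0)\in\Pi_0\ \text{ and }\ (\forall t\in\mathbb N)\ Ax(t)+Bx(t+1)\ge0\}, \tag{2}$$

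*where $A$ and $B$ are rational matrices and $\Pi_0$ is a rational polyhedron.*

The sets (1) and (2) are countable intersections of closed half-spaces. When they are nonempty, the method of [8] converges strongly to their minimum energy element [8, Thm. 16].

## III. EXISTING RESULTS

### A. Limits on convergence

Alternating projections and the Douglas-Rachford method can fail to converge strongly [6], [11]. Such failures concern particular methods, and they can be repaired by the weak-to-strong principle of [2]. The hardness result of [20] for bilevel problems concerns zero-respecting first-order methods, with an instance that depends on the number of iterations. The barriers of [1] concern data that are supplied inexactly.

Specker [18] constructed a computable increasing sequence with an uncomputable limit. Neumann [14] showed that computable nonexpansive operators in Hilbert space need not have computable fixed points. These are the closest antecedents of Theorem 10. There, however, an arbitrary program is used to define the data. In (1) and (2), the same finitely many coefficients are repeated at every instant.

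### B. Undecidable dynamics

Piecewise affine recursions can simulate Turing machines [12], [16], which leads to undecidability results for saturated systems [5]. The transition graphs of these systems are not convex. For linear systems, reachability is undecidable with certain nonconvex control sets [10]. With polytopic controls, [10] obtains hardness relative to problems on linear recurrences, such as the positivity problem [15].

Paths of convex polyhedra are studied in program verification as runs of *linear-constraint loops* [4]. Undecidability has been obtained for integer variables with an irrational coefficient [3]. To our knowledge, it has not been established for real variables, rational coefficients, and a prescribed initial state.

## IV. PROPOSED SIMULATION BY CONVEX CONSTRAINTS

### A. Stack machines

A *stack machine* has states $0,\dots,M$ and $p$ stacks, each holding a finite or infinite word over $\{1,3\}$. At step $t$ it inspects its state, the top or emptiness of each stack, and an input bit $b(t)$. This *situation* determines the next state and a push, a pop, or no action on each stack. Two stacks suffice to simulate a tape.

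Following [16], we encode a word $a_1a_2\cdots$, read from the top, by $\sum_i a_i4^{-i}$. The *configuration* $\kappa(t)\in\mathbb R^{p+1}$ consists of the state $\kappa_0(t)$ and the stack codes $\kappa_1(t),\dots,\kappa_p(t)$.

We also attach a *gain* in $\{1/2,1,2\}$ to each situation. The *level* $\sigma(t)$ is the product of the gains used before step $t$, with $\sigma(0)=1$. We consider only two cases: either all gains equal $1$, or $b\equiv0$. The next lemma is a homogeneous version of the simulations in [12], [16].

**Lemma 2** (See Appendix) *For every stack machine, there are rational $N\times N$ matrices $W_0$ and $W_1$, with $W_0$ strictly lower triangular, a rational vector $e$, and a constant $C$ such that the solution of*

$$\xi(t+1)=\big(W_0\xi(t+1)+W_1\xi(t)+b(t)e\big)^+ \tag{3}$$

*with $\xi(0)=(0,\dots,0,1,\kappa(0))$ has $\sigma(t)(1,\kappa(t))$ as its last $p+2$ entries and satisfies $\|\xi(t+1)\|\le C\sigma(t)$.*

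By triangularity, (3) determines the entries of $\xi(t+1)$ one after another.

### B. Removing the rectifier

Let $b$ be bounded. We call a bounded sequence $\xi$ *admissible* if it satisfies the convex relaxation of (3), that is, for every $t$,

$$\xi(t+1)\ge0,\qquad s(t):=\xi(t+1)-W_0\xi(t+1)-W_1\xi(t)-b(t)e\ge0. \tag{4}$$

Choose rational $c\in\,]0,1]^N$ and $\gamma\in\,]0,1[$ such that

$$|W_0|^\top c+\gamma|W_1|^\top c\le c/4. \tag{5}$$

To do so, take $c_i=\varepsilon^i$ with $\varepsilon$ small, and then take $\gamma$ small. A *multiplier* is a sequence $v$ such that, for every $t$,

$$0\le v(t)\le2c,\qquad u(t):=c+W_0^\top v(t)+\gamma W_1^\top v(t+1)-v(t)\ge0. \tag{6}$$

Finally, define the gap

$$\Gamma(\xi,v)=\sum_{t\ge0}\gamma^t\big(\langle c\mid\xi(t+1)\rangle-b(t)\langle v(t)\mid e\rangle\big)-\langle v(0)\mid W_1\xi(0)\rangle. \tag{7}$$

**Lemma 3** (See Appendix) *Let $\xi$ be admissible.*

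i) *For every multiplier $v$, $\Gamma(\xi,v)\ge0$.*

ii) *The sequence $\xi$ satisfies (3) if and only if $\Gamma(\xi,v)=0$ for some multiplier $v$.*

In finite dimensions, enforcing complementarity through a suitable linear cost is an idea of Mangasarian [13]. Finite circuits are encoded by linear inequalities in [9]. The additional observation here is that the entire infinite-horizon certificate is time-invariant. Its multipliers obey the local conditions (6), and the series in (7) can be carried by one bounded channel. Once $\xi(0)$ and $b$ are fixed, $\Gamma=0$ becomes a linear condition at time $0$.

### C. The simulation theorem

**Theorem 4** (See Appendix) *Consider a stack machine with unit gains and empty initial stacks. There are a rational polytope $\Pi\subset\mathbb R^d\times\mathbb R^d$, a rational affine subspace $V\subset\mathbb R^d$, and designated coordinates $b\in[0,1]$ and $\kappa$ such that the following hold for every binary input sequence.*

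i) *Some path of $\Pi$ starts in $V$ and has this input as its $b$ coordinate.*

ii) *On every such path, $\kappa(t)$ is the configuration of the machine at step $t$, for all $t$.*

**Corollary 5** (See Appendix) *There is a fixed rational polytope $\Pi$ for which it is undecidable whether a given rational point starts a path of $\Pi$.*

The starting points of paths form the maximal controlled invariant set of the system $z(t+1)=u(t)$ under the constraint $(z(t),u(t))\in\Pi$. Corollary 5 also says that termination from a given initial state is undecidable for linear-constraint loops over the reals. It does not address termination from all initial states, or the reachability problem of [10], which has no state constraints.

## V. SIGNAL DECONVOLUTION

The amplitude constraints in (1) are eventually slack on every finite-energy signal, so they cannot carry an infinite computation directly. We therefore place the computation in a dual certificate of inconsistency.

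### A. Conic form

**Proposition 6** (See Appendix) *There are integers $q\ge2$ and $k\ge1$, rational $k\times q$ matrices $A$ and $B$ with entries of modulus at most $1/(32q)$, and finite sets $Z_m\subset\mathbb N\times\{0,\dots,q-1\}$, computable from $m$, with the following property. The system*

$$\begin{cases}\mu(t)\ge0,\quad 2\|\mu(t+1)\|_1=\|\mu(t)\|_1,\quad A\mu(t)+B\mu(t+1)\ge0&(t\in\mathbb N)\\ \mu_j(t)=0&((t,j)\in Z_m)\end{cases} \tag{8}$$

*has a nonzero solution if and only if $m\notin K$. In that case, it has one such that*

$$\mu_0(t)=\mu_{q-1}(t)=8q\,2^{-t},\qquad \mu_j(t)\le2^{-t}\quad(0<j<q-1). \tag{9}$$

We refer to the coordinates $0$ and $q-1$ as *markers*.

### B. Construction of the filter

Set $Q=2q(k+1)$. The filter $h$ is supported in $\{0,\dots,2Q-1\}$ and, for $0\le l<Q$,

$$\big(h(l),h(l+Q)\big)=\begin{cases}(-1,2),&\text{if } l<q;\\ (A_{ij},B_{ij}),&\text{if } l=2qi+j,\ 1\le i\le k,\ 0\le j<q;\\ (1/4,1/4),&\text{otherwise.}\end{cases} \tag{10}$$

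The entry $\mu_j(t)$ will be placed at the sample $n_{t,j}=Qt+Q-1+j$. Shifts of $h$ by multiples of $2q$ then read off the rows of (8). In every other shift, a marker meets the taps $(1/4,1/4)$ and makes the resulting inequality slack.

The data $y_m$ vanish outside these samples, and

$$y_m(n_{t,j})=1_{Z_m}(t,j)-2\cdot1_{\{0\}}(t). \tag{11}$$

### C. Undecidability

**Theorem 7** (See Appendix) *Let $h$ be the filter (10).*

i) *If $m\in K$, some finitely supported $x\ge0$ satisfies $\|h*x-y_m\|_\infty<1$.*

ii) *If $m\notin K$, then $D(y_m)=\emptyset$.*

iii) *Deciding whether $D(y)\neq\emptyset$, given a finitely supported integer signal $y$, is equivalent to the halting problem.*

**Corollary 8** (See Appendix) *For this filter, let $\overline x(y)$ be the minimum energy element of $D(y)$. No algorithm halts on every finitely supported integer $y$ and returns a finitely supported rational $x$ such that*

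$$D(y)\ne\emptyset\quad\Rightarrow\quad\|x-\overline x(y)\|^2\le\|\overline x(y)\|^2/4. \tag{12}$$

*In particular, no method attains (12) within a time bounded by a computable function of $y$.*

### D. Discussion

The next result delimits the phenomenon.

**Proposition 9** (See Appendix) *Let $h$ be any finite impulse response and let $y$ be supported in $[0,n_0]$.*

i) *If $h\ge0$ and $D(y)\ne\emptyset$, then $D(y)$ contains a signal supported in $[0,n_0]$.*

ii) *Suppose that $h$ has a convolution inverse $g\in\ell^1(\mathbb Z)$ and that some $x\in D(y)$ satisfies $\|h*x-y\|_\infty\le1-\varepsilon$, where $\varepsilon>0$. Then $D(y)$ contains a signal supported in $[0,n_0+T]$ for every positive integer*

$$T\ge\varepsilon^{-1}\|g\|_1(1+\|y\|_\infty)\sum_l l|h(l)|.$$

Negative taps are thus necessary in Theorem 7, and the theorem does not apply to a truncated Gaussian blur such as that of [8]. For an invertible filter, a known margin on the noise bound also reduces the question to a finite linear program.

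## VI. QUADRATIC RECOVERY AND INCONSISTENT CONSTRAINTS

We now turn to single instances of the multichannel form (2).

### A. Minimum energy problems

**Theorem 10** (See Appendix) *There is a nonempty time-invariant polyhedron whose minimum energy element $\overline x$ has an uncomputable entry at time $0$.*

The method of [8] converges strongly on this instance. Yet no algorithm can, for each $i$, name an iterate that is within $2^{-i}$ of $\overline x$. The same holds for every other computable sequence converging to $\overline x$.

### B. Ill-posed problems

**Theorem 11** (See Appendix) *There are a time-invariant polyhedron $S$ and a rational vector $a$ such that $\ell\colon x\mapsto\langle a\mid x(0)\rangle$ has a positive infimum on $S$ and the following hold for $J=\ell^2$.*

i) *$J$ attains its infimum on $S$, and some computable sequence converges weakly to a minimizer.*

ii) *No computable sequence converges strongly to a minimizer, or to a signal that differs from a minimizer only at time $0$.*

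No rate and no stopping rule are requested in ii). Mere convergence in norm is impossible, so no effective weak-to-strong principle covers this problem.

### C. Inconsistent problems

**Corollary 12** (See Appendix) *There are disjoint nonempty sets $S_1$ and $S_2$, where $S_1$ is a time-invariant polyhedron intersected with a centered ball of integer radius and $S_2$ is a rational half-space condition on $x(0)$, such that $d_{S_1}^2+d_{S_2}^2$ has minimizers and none of them is the strong limit of a computable sequence.*

This pair satisfies the hypotheses of [8, Section V], whose algorithms converge strongly to such a minimizer. No algorithm working from the coefficients of the problem can therefore replace the exact projections used there.

## VII. CONCLUSION

Convexity and time invariance do not prevent a finite system of linear inequalities from performing universal computation on an infinite signal. Consistency is consequently undecidable for nonnegative deconvolution with one signed filter. For multichannel signals, neither a stopping rule for strongly convex problems nor strong convergence for ill-posed problems can be obtained in general. We have not tried to minimize the number of taps or channels, and the smallest sizes at which these effects occur remain to be determined.

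## APPENDIX A – PROOFS

*Proof of Lemma 2:* A stack code lies in $\{0\}$, $[1/4,1/2]$, or $[3/4,1]$ according to whether the stack is empty, has top $1$, or has top $3$. Each situation $i$ thus confines $(\kappa,b)$ to a rational box $\prod_j[\alpha_{ij},\beta_{ij}]$. Distinct boxes are at least $1/4$ apart in some coordinate.

Pushing a symbol $a$ maps a code $\theta$ to $(\theta+a)/4$, and popping it maps $\theta$ to $4\theta-a$. Put $z=\sigma(\kappa,b)$. In situation $i$, the next value of $\sigma(1,\kappa)$ is therefore a rational linear function $F_i(\sigma,z)$. Define

$$\delta_i=\sum_j\big((z_j-\beta_{ij}\sigma)^++(\alpha_{ij}\sigma-z_j)^+\big),\qquad F=\sum_i(F_i-C_0\delta_i\mathbf 1)^+,$$

where $\mathbf 1$ is the vector of ones. In situation $i$, we have $\delta_i=0$ and $F_i\ge0$, while $\delta_{i'}\ge\sigma/4$ for $i'\neq i$. Since the boxes are bounded, $F=F_i$ there when the integer $C_0$ is large.

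List the rectifiers in the $\delta_i$, then those in $F$, and then the entries of $F=F^+$. Each item is the rectifier of a rational linear function of earlier items, of $\sigma(1,\kappa)$, and of $\sigma b$. In both cases under consideration, $\sigma b=b$. This gives (3), and the bound follows from positive homogeneity. ∎

*Proof of Lemma 3:* Put $\varphi(t)=\langle v(t)\mid W_1\xi(t)\rangle$. Expanding (4) and (6) gives

$$\langle u(t)\mid\xi(t+1)\rangle+\langle v(t)\mid s(t)\rangle=\langle c\mid\xi(t+1)\rangle-b(t)\langle v(t)\mid e\rangle+\gamma\varphi(t+1)-\varphi(t).$$

Multiply by $\gamma^t$ and sum. Since $\varphi$ is bounded,

$$\Gamma(\xi,v)=\sum_{t\ge0}\gamma^t\big(\langle u(t)\mid\xi(t+1)\rangle+\langle v(t)\mid s(t)\rangle\big). \tag{13}$$

This proves i).

ii): By (5), every sequence with $0\le v(t)\le2c$ satisfies

$$c/2\le c+W_0^\top v(t)+\gamma W_1^\top v(t+1)\le3c/2. \tag{14}$$

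Thus $u_i(t)+v_i(t)>0$ for every multiplier. If $\Gamma(\xi,v)=0$, then (13) forces $\xi_i(t+1)=0$ or $s_i(t)=0$ for each $i$ and $t$. Together with (4), this is (3).

Conversely, suppose that (3) holds. Let $E(t)$ be diagonal, with $i$th entry $1$ if $\xi_i(t+1)>0$ and $0$ otherwise. By (14) and (5), the map

$$v\mapsto\Big(E(t)\big(c+W_0^\top v(t)+\gamma W_1^\top v(t+1)\big)\Big)_{t\ge0} \tag{15}$$

preserves the set $\{v\mid(\forall t)\ 0\le v(t)\le2c\}$ and is a $1/4$-contraction for the norm $\sup_{i,t}|v_i(t)|/c_i$. Its fixed point is a multiplier. It satisfies $u_i(t)=s_i(t)=0$ when $\xi_i(t+1)>0$, and $v_i(t)=0$ otherwise. Hence (13) vanishes. ∎

*Proof of Theorem 4:* Let $\xi^0$ be the rational initial vector of Lemma 2. Use the coordinates $z=(\xi,v,b,\pi,w)$, where $\pi$ and $w$ are scalars and $\kappa$ is the last block of $\xi$. Define $\Pi$ by (4), (6), the bounds

$$0\le b\le1,\quad 0\le v\le2c,\quad \|\xi\|_\infty\le C_1,\quad|\pi|\le C_1,\quad|w|\le C_1$$

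at both instants, and the conditions

$$|\pi(t)|\le C_1b(t),\qquad|\pi(t)-\langle v(t)\mid e\rangle|\le C_1(1-b(t)), \tag{16}$$

$$w(t)=\langle c\mid\xi(t+1)\rangle-\pi(t)+\gamma w(t+1). \tag{17}$$

Set $V=\{z\mid\xi=\xi^0,\ w=\langle v\mid W_1\xi^0\rangle\}$.

ii): For binary $b$, (16) gives $\pi(t)=b(t)\langle v(t)\mid e\rangle$. Since $w$ is bounded, iterating (17) shows that $w(0)$ is the series in (7). Thus $z(0)\in V$ implies $\Gamma(\xi,v)=0$, and Lemmas 3 and 2 apply.

i): Let $\xi$ solve (3), and let $v$ be supplied by Lemma 3. Put $\pi(t)=b(t)\langle v(t)\mid e\rangle$, and let $w$ be the bounded solution of (17). These sequences are bounded independently of the input. For a large integer $C_1$, they form a path starting in $V$. ∎

The next two proofs use the following *test system*. Take a machine with unit gains that counts the ones preceding the first zero of its input. If their number is $m$, it enters its largest state $M$ if and only if $m$ appears in a listing of $K$. Apply Theorem 4 and add the inequalities $b(t+1)\le b(t)$ and $\kappa_0(t)\le M-1$. Then

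$$m\notin K\quad\Leftrightarrow\quad\text{some path starts in }V\text{ and has }b(t)=1\ (t<m),\ b(m)=0. \tag{18}$$

Indeed, on such a path, $b$ is the binary sequence $b_m=1_{[0,m[}$.

*Proof of Corollary 5:* Append to the test system two coordinates $a_1,a_2\in[0,2]$ with $a_i(t)=b(t)+2^{-i}a_i(t+1)$. Then $a_i(0)=\sum_t2^{-it}b(t)$. Suppose that these two numbers have the values corresponding to $b_m$. With $\theta=3\cdot2^{-m-1}$,

$$\sum_t(4^{-t}-\theta2^{-t})(b_m(t)-b(t))=0.$$

The first factor is positive for $t<m$ and negative for $t\ge m$. Every term is therefore nonnegative, and $b=b_m$.

Next, append a flag coordinate. Let $\Pi$ be the convex hull of two rational polytopes. The first is the polytope just constructed, with flag $0$ at both instants. The second consists of the pairs $((z,1),(z',0))$, where $z$ and $z'$ lie in a rational box containing all paths, have the same $(a_1,a_2)$, and $z'$ satisfies the equations of $V$. These polytopes are the faces of $\Pi$ on which the first flag equals $0$ and $1$, respectively.

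Take a rational point of the box with the values $(a_1,a_2)$ corresponding to $b_m$, and give it flag $1$. By (18), it starts a path of $\Pi$ if and only if $m\notin K$. ∎

*Proof of Proposition 6:* In the test system, write $V=\{z\mid Gz=g\}$. Append nonnegative coordinates $z^{(1)}$ and $z^{(2)}$, with sufficiently large upper bounds, subject to $z^{(1)}-z^{(2)}=Gz-g$. The initial condition can then be expressed by their vanishing at time $0$.

Map all $d$ coordinates into $[0,1]$ by rational affine changes, leaving $b$ unchanged and only rescaling $z^{(1)}$ and $z^{(2)}$. Append the complement to $1$ of each coordinate. Finally, add a first and a last coordinate equal to $8q$, where $q=2d+2$.

The resulting vectors $\zeta(t)\in\mathbb R^q$ are nonnegative and have constant sum $R=d+16q$. The conditions in (18) say that $\zeta$ vanishes on a finite set $Z_m$, which is computable from $m$.

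Replace each inequality $\langle\alpha\mid\zeta(t)\rangle+\langle\beta\mid\zeta(t+1)\rangle\ge\eta$ of the new polytope by

$$\langle\alpha-(\eta/R)\mathbf 1\mid\mu(t)\rangle+2\langle\beta\mid\mu(t+1)\rangle\ge0.$$

After multiplication by a small positive rational, these rows define $A$ and $B$. A path vanishing on $Z_m$ gives the solution $\mu(t)=2^{-t}\zeta(t)$ of (8), and it satisfies (9). Conversely, a nonzero solution of (8) has $\mu(t)\ne0$ for all $t$, and $\zeta(t)=R\mu(t)/\|\mu(t)\|_1$ is a path vanishing on $Z_m$. Now apply (18). ∎

*Proof of Theorem 7:* Write $Lx=h*x$ and $(L^*\lambda)(n)=\sum_lh(l)\lambda(n+l)$. Then $\langle\lambda\mid Lx\rangle=\langle L^*\lambda\mid x\rangle$ for $\lambda\in\ell^1$ and $x\in\ell^\infty$.

Let $x^\circ$ equal $1$ at the samples $n_{t,0}$ and $0$ elsewhere. For $0\le l<Q$, $(Lx^\circ)(n_{t,0}+l)$ equals $h(l)$ if $t=0$, and $h(l)+h(l+Q)$ if $t\ge1$. By (10) and (11), the residual $f=Lx^\circ-y_m$ satisfies

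$$f(n_{t,j})=1\ \text{ if }(t,j)\notin Z_m,\qquad|f(n)|\le1/2\ \text{ at all other samples.} \tag{19}$$

Suppose that $\lambda$ is the *interleaving* of a sequence $\mu$, i.e., $\lambda(n_{t,j})=\mu_j(t)$ and $\lambda$ vanishes elsewhere. Every $n\in\mathbb N$ is uniquely of the form $n_{t,0}-r$ with $0\le r<Q$. The contribution of coordinate $j$ to $(L^*\lambda)(n)$ is

$$\begin{cases}h(r+j)\mu_j(t)+h(r+j+Q)\mu_j(t+1),&\text{if }r+j<Q;\\ -\mu_j(t-1)+2\mu_j(t),&\text{if }r+j\ge Q,\end{cases} \tag{20}$$

where $\mu(-1)=0$. In particular, for $\mu\ge0$ and $1\le i\le k$,

$$\begin{aligned}(L^*\lambda)(n_{t,0})&=2\|\mu(t+1)\|_1-\|\mu(t)\|_1,\\ (L^*\lambda)(n_{t,0}-2qi)&=\big(A\mu(t)+B\mu(t+1)\big)_i.\end{aligned} \tag{21}$$

i): Suppose that no such $x$ exists. In the space $c_0$ of null sequences, the convex set $\{Lx-y_m\mid x\ge0\text{ finitely supported}\}$ then misses the open unit ball. By the Hahn-Banach theorem, there is $\lambda\in\ell^1$ with $\|\lambda\|_1=1$ and $\langle\lambda\mid Lx-y_m\rangle\ge1$ for all these $x$. Hence $L^*\lambda\ge0$ and $-\langle\lambda\mid y_m\rangle\ge1$. Consequently,

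$$1\ge\langle\lambda\mid f\rangle=\langle L^*\lambda\mid x^\circ\rangle-\langle\lambda\mid y_m\rangle\ge1.$$

It follows that $(L^*\lambda)(n_{t,0})=0$ for every $t$. By (19), it also follows that $\lambda$ is nonnegative and supported on the samples $n_{t,j}$ with $(t,j)\notin Z_m$. In view of (21), $\lambda$ is the interleaving of a nonzero solution of (8). Thus $m\notin K$.

ii): Let $\lambda\in\ell^1$ be the interleaving of a solution of (8) and (9). We claim that $L^*\lambda\ge0$. If $2q$ divides $r$, this follows from (21).

Otherwise, one of $r$ and $r+q-1$ has its residue modulo $2q$ in $[q,2q-1]$. The corresponding marker meets the taps $(1/4,1/4)$ in (20) and contributes at least $2q\,2^{-t}$. Each other coordinate contributes at least $-2\cdot2^{-t}$, for the following reasons.

- The taps $(1/4,1/4)$ give a nonnegative contribution.
- The taps $(-1,2)$ give a nonnegative contribution on a marker, and at least $-2^{-(t-1)}$ on any other coordinate.
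- The taps $(A_{ij},B_{ij})$ give a contribution of modulus at most $(2^{-t}+2^{-t-1})/4$.

The claim follows. Moreover, $\langle L^*\lambda\mid x^\circ\rangle=0$ by (21), and $\langle\lambda\mid f\rangle=\|\lambda\|_1$ by (19). Thus any $x\in D(y_m)$ would satisfy

$$\|\lambda\|_1\ge\langle\lambda\mid Lx-y_m\rangle=\langle L^*\lambda\mid x\rangle+\|\lambda\|_1\ge\|\lambda\|_1.$$

Then $Lx-y_m=1$ on the infinite support of $\lambda$, which contradicts $Lx-y_m\in\ell^2$.

iii): Items i) and ii) reduce $K$ to consistency. Conversely, if $x\in D(y)$, then $x1_{[0,T]}\in D(y)$ for large $T$. Indeed, its response is unchanged up to time $T$ and uniformly small afterwards, where $y=0$. Therefore $D(y)\ne\emptyset$ if and only if a search through finite rational linear programs halts. ∎

*Proof of Corollary 8:* Run such an algorithm on $y_m$, let $x$ be its output, and set $\beta=4\|x\|^2$. If $m\in K$, then (12) gives $\|\overline x(y_m)\|^2\le\beta$. For each $T$, consider the system

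$$z\in\mathbb R^{T+1},\quad z\ge0,\quad\|z\|^2\le\beta,\quad|(h*z)(n)-y_m(n)|\le1\quad(0\le n\le T).$$

Its feasibility is decided by a rational convex quadratic program. If $m\in K$, all these systems are feasible. Conversely, if they are all feasible, a diagonal subsequence of their solutions converges samplewise to a point of $D(y_m)$, so $m\in K$.

Searching in parallel for an infeasible system and for $m$ in the listing of $K$ would therefore decide $K$. For the last assertion, stop the method when its time bound expires. ∎

*Proof of Proposition 9:* i): Truncate $x\in D(y)$ at $n_0$. The response is unchanged up to $n_0$, and afterwards it lies between $0$ and $h*x\le1$.

ii): Since $x=g*h*x$, we have $\|x\|_\infty\le\|g\|_1(1+\|y\|_\infty)$. Let $\theta$ equal $1$ up to $n_0$, decrease linearly to $0$ at $n_0+T$, and vanish afterwards. Then $\theta y=y$ and

$$\|h*(\theta x)-\theta(h*x)\|_\infty\le T^{-1}\|x\|_\infty\sum_ll|h(l)|\le\varepsilon.$$

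Hence $\theta x\in D(y)$. ∎

*Proof of Theorem 10:* We use a number of the type introduced in [18], namely

$$\overline\omega=\sum_{m\ge0}(1+2\cdot1_K(m))4^{-m-1}.$$

It is uncomputable, since the gaps between stack codes allow its digits to be read from approximations. Let $\omega_n$ be the code of the word of length $n$ whose digit of index $m<n$ is $3$ if $m$ is listed in $K$ within $n$ steps, and $1$ otherwise. Then $\omega_n\uparrow\overline\omega$.

Take a machine with unit gains and no input that enters state $0$ once for each $n$, at which time its first stack has code $\omega_n$. In all other states, $\kappa_1-\kappa_0\le0$. Hence $\sup_t(\kappa_1(t)-\kappa_0(t))=\overline\omega$.

Apply Theorem 4 and impose $b=0$. Append a coordinate $\omega\in[0,1]$, constant along paths, with $\omega\ge\kappa_1(t)-\kappa_0(t)$. The new paths from $V$ are exactly the old ones paired with an arbitrary $\omega\in[\overline\omega,1]$.

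Let $S_0$ be the set of the corresponding signals $t\mapsto2^{-t}(1,z(t),\omega)$. It is a time-invariant polyhedron. Indeed, its first channel $\rho$ is defined by $\rho(0)=1$ and $\rho(t)=2\rho(t+1)$, and every affine inequality on the path becomes homogeneous when multiplied by $\rho(t)$.

The energy of such a signal is $4\omega^2/3$ plus a term that depends only on $z$. Its minimizer therefore has $\omega=\overline\omega$. ∎

*Proof of Theorem 11:* We first construct a second machine, with no input. Its first stack initially holds the infinite word with code $\overline\omega$. By moving symbols to a work stack and back, it can consult $K$, and it uses this ability to list $K'$ without repetition. Each step of this computation has gain $1/2$ and pushes a symbol on a counter stack. The level is thus $2^{-j}$ when the counter has height $j$.

Whenever a new element $m\in K'$ has been written in unary, the counter has height at least $m$. The machine then suspends the computation and performs three operations.

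1. It moves $m$ symbols from the counter to a spare stack, with gain $1$.
2. It empties the counter, with gain $2$ per symbol. The level reaches $2^{-m}$.
3. It moves the $m$ symbols back, with gain $1$.

A bounded number of steps with gain $1$ connect these operations, and the computation then resumes. From the start of this suspension to the start of the next one, the sum of $\sigma(t)^2$ is at most $(2m+C_2)4^{-m}$, for a constant $C_2$. Since the listed elements are distinct, $\sigma\in\ell^2$.

Let $W_0$, $W_1$, $c$, and $\gamma$ now refer to this machine, and let $\overline\xi$ be its solution of (3). By Lemma 2, $\overline\xi\in\ell^2$.

Define $S$ as the set of finite-energy signals $(x_0,\xi,w)$ such that:

- $x_0\in S_0$, with parameter $\omega$;
- $\xi(0)$ is $\overline\xi(0)$ with the first stack entry $\overline\omega$ replaced by $\omega$;
- $\xi$ satisfies (4) with $b=0$, and $w(t)=\langle c\mid\xi(t+1)\rangle+\gamma w(t+1)$.

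All these conditions are rational, so $S$ is a time-invariant polyhedron. The channel $w$ is the image of $\xi$ under the bounded operator given by $w(t)=\sum_{i\ge0}\gamma^i\langle c\mid\xi(t+i+1)\rangle$. Set $\ell=\omega+\gamma w(0)$, and let $\overline\ell\geq\overline\omega>0$ be its value when $(\omega,\xi)=(\overline\omega,\overline\xi)$.

By Lemma 3, there is a multiplier $\overline v$ with $\Gamma(\overline\xi,\overline v)=0$. On $S$, (7) gives

$$w(0)=\langle\overline v(0)\mid W_1\xi(0)\rangle+\Gamma(\xi,\overline v).$$

By (5) and (6), the entries of $\gamma W_1^\top\overline v(0)$ have modulus at most $1/2$. Since $\omega\ge\overline\omega$ on $S$,

$$\ell\ge\overline\ell+(\omega-\overline\omega)/2+\gamma\Gamma(\xi,\overline v). \tag{22}$$

By Lemma 3, the minimizers of $J$ are exactly the points of $S$ with $\omega=\overline\omega$ and $\xi=\overline\xi$.

i): In $S_0$, choose the path $z$ whose multiplier is the fixed point of (15). The run of the first machine is rational and computable. The iteration of (15) and the series solving (17) converge at known geometric rates. Hence $t\mapsto2^{-t}z(t)$ can be approximated in norm to any requested accuracy. Using $\omega_n$ in place of $\overline\omega$, we obtain a computable sequence converging strongly to the component $x_0$ of a minimizer.

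Next, fix an integer $\beta>\|\overline\xi\|^2$. Run (3) for the second machine with $\omega_n$ in place of $\overline\omega$. Keep the longest initial segment of length at most $n$ whose energy is at most $\beta$, and call it $\xi_n$. The sequence $(\xi_n)_{n\ge0}$ is computable and bounded. By continuity of (3), it converges samplewise, hence weakly, to $\overline\xi$. The associated channels $w_n$ are finitely supported and rational, and they also converge weakly.

ii): Suppose that a computable sequence $(x_n)_{n\ge0}$ converges strongly to such a signal. One channel of the limit equals $\sigma(t)$ for all $t\ge1$. Fix $m$. For each $n$, an oracle for $K$ decides whether some $n'\ge n$ satisfies $\|x_{n'}-x_n\|>2^{-m-1}$. We can therefore find, using the oracle, an index $n$ for which there is no such $n'$.

Let $x_n$ be supported in $[0,T]$. Then $\sigma(t)\le2^{-m-1}$ for all $t>T$. The level reaches $2^{-m}$ after $m$ is listed, so $m\in K'$ if and only if the second machine lists $m$ by time $T$. This can be checked with the oracle. Thus $K'$ would be decidable using $K$, which is impossible. ∎

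*Proof of Corollary 12:* Take $S$ and $\ell$ from Theorem 11. Let $S_1$ be the intersection of $S$ with a centered ball of integer radius that contains a minimizer of $J$, and let $S_2=\{x\mid\ell(x)\le0\}$. On $S_1$, $d_{S_2}$ is a positive multiple of $\ell$. The distance $\Delta$ between the two sets is therefore positive, and it is attained in $S_1$ exactly at the minimizers of $J$ in the ball. For every $x$,

$$d_{S_1}(x)^2+d_{S_2}(x)^2\ge\big(d_{S_1}(x)+d_{S_2}(x)\big)^2/2\ge\Delta^2/2.$$

Equality holds throughout exactly at the midpoints of nearest pairs. Since projecting onto $S_2$ changes only the sample at time $0$, each such midpoint differs from a minimizer of $J$ only at that time. Theorem 11 ii) completes the proof. ∎
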